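# Optimal Two-Point Zeroth-Order Optimization on Complete and Incomplete Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Huang (2026) find an $\epsilon$-stationary point on a $d$-dimensional Riemannian manifold with $O(d\epsilon^{-4})$ stochastic two-point queries. They assume bounded derivatives of orders two to four and bounded curvature, and they replace an incomplete metric by a complete one. We lower the complexity to $O(d\epsilon^{-10/3})$ with the same oracle and prove that $10/3$ is the optimal exponent under their assumptions. More generally, a bound on the derivative of order $k+1$ gives complexity $O(d\epsilon^{-3-1/k})$ on every Riemannian manifold, with no curvature assumption and no change of metric. The guarantee bounds the rate of descent along geodesics that stay in the manifold. This quantity equals the gradient norm when the manifold, or a suitable sublevel set, is complete. For $k\ge2$ we prove a matching lower bound for all randomized algorithms and all $d\ge\epsilon^{-\gamma}$, where $\gamma>0$ is arbitrary.

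## 1 Introduction

Let $(\mathcal M,g)$ be a connected $d$-dimensional Riemannian manifold without boundary, possibly geodesically incomplete. We study the problem
$$\min_{p\in\mathcal M} f(p)=\mathbb E_\xi F(p;\xi).\tag{1}$$
Only function values are available. A *query* names two points $p,q\in\mathcal M$ and returns $F(p;\xi)$ and $F(q;\xi)$ for one fresh sample $\xi$. This is the access needed for the symmetric difference quotient
$$\frac{F(\exp_p(\mu v);\xi)-F(\exp_p(-\mu v);\xi)}{2\mu}.\tag{2}$$
Stochastic gradient descent (SGD) based on difference quotients reaches $\|\nabla f\|\le\epsilon$ with $O(d\epsilon^{-4})$ queries, both in Euclidean space (Ghadimi and Lan, 2013) and on embedded manifolds (Li et al., 2023).

### 1.1 Challenges in Riemannian Zeroth-Order Optimization

When $g$ is incomplete, the points in (2) need not exist. Ma and Huang (2026) therefore pass to a complete conformal metric $g'=hg$ with $h\ge1$, which they call *structure-preserving*. Their Theorem 2.9 gives the rate $O(d\epsilon^{-4})$ under $g'$.

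Three difficulties remain. The theorem assumes bounded third and fourth derivatives, but its exponent does not benefit from them. Its curvature and derivative bounds have to be verified for $g'$. Finally, a small gradient under $g'$ need not be small under $g$.

> **Q:** What is the optimal number of two-point queries under these smoothness assumptions, and can it be attained in the original metric?

### 1.2 Contributions

**Contribution 1 (A Faster Rate on Every Manifold):** If $\nabla^{k+1}f$ is bounded, then $O(d\epsilon^{-3-1/k})$ queries suffice (Theorem 2.5). The constants do not depend on the geometry. Under the hypotheses of Ma and Huang, this replaces $d\epsilon^{-4}$ by $d\epsilon^{-10/3}$. Their bounds on the curvature and on the third derivative are not used.

**Contribution 2 (Guarantees in the Original Metric):** Our assumptions and our stationarity measure refer only to $g$. The output is also stationary under an explicit structure-preserving metric. If a suitable sublevel set is complete, its gradient is small under $g$ itself, however close that set is to the boundary (Corollary 2.6).

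**Contribution 3 (Optimality):** For $k\ge2$, the leading term of our bound is optimal jointly in the dimension, accuracy, initial gap, noise level and smoothness constant (Theorem 2.7). The exponent $10/3$ remains optimal in the narrower class used by Ma and Huang (Corollary 2.8).

The closest upper bound is due to He (2024), who needs $\widetilde O(\epsilon^{-3-1/k})$ stochastic gradients on $\mathbb R^d$. Combined with coordinate differences, this gives our rate on $\mathbb R^d$ up to logarithms. It does not cover curved or incomplete spaces. The closest lower bound is the $\Omega(d\epsilon^{-4})$ bound of Xia and Yuan (2026), for objectives that are only required to have a Lipschitz gradient. Appendix A credits the ideas we use.

### 1.3 Applications

Our results apply to the following domains whenever the objective satisfies Assumptions 2.1 and 2.2.

**Mesh Optimization and Covariance Estimation.** The open simplex and the positive definite cone are open convex sets. In the Euclidean metric, geodesics are segments and parallel transport is trivial. Our method queries only interior points and controls the Frank–Wolfe gap over any bounded region. This remains informative when the infimum is approached at the boundary.

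**Layout Design.** Configurations of distinct points in the plane form the complement of finitely many subspaces of codimension two. Almost every ray avoids these subspaces. Our method therefore controls the full gradient norm, although the manifold is incomplete.

## 2 Main Results

We first define the stationarity measure and the estimator, and then state the upper and lower bounds. Tensor norms are operator norms unless marked HS (Hilbert–Schmidt). Fix a starting point $p_0$ and an integer $k\ge1$, and write $f^*=\inf f$.

**Assumption 2.1.** The function $f$ is $C^{k+1}$, with $\|\nabla^{k+1}f\|\le M$ and $f(p_0)-f^*\le\Delta$.

**Assumption 2.2.** Almost every sample is $C^2$, with $\|\nabla^2F(\cdot;\xi)\|\le L$. For every $p$, we have $\mathbb E\nabla F(p;\xi)=\nabla f(p)$ and
$$\mathbb E\|\nabla F(p;\xi)-\nabla f(p)\|^2\le\sigma^2\Big(1+\frac{f(p)-f^*}{\Delta}\Big).$$

The hypotheses of Ma and Huang imply both assumptions with $k=3$ (Appendix C.1).

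### 2.1 Stationarity in the Original Metric

Let $\mathcal D_p\subset T_p\mathcal M$ be the domain of $\exp_p$. Let $r(p)$ be the distance from $p$ to $\overline{\mathcal M}\setminus\mathcal M$, where $\overline{\mathcal M}$ is the metric completion. On a complete manifold, $r\equiv\infty$. The next definition is a geodesic version of a standard criticality measure for convex constraints (Conn et al., 2000).

**Definition 2.3.** For $R>0$ and $G\in T_p\mathcal M$, set
$$\chi_R(p,G)=\frac1R\sup\{-\langle G,v\rangle: v\in\mathcal D_p,\ \|v\|\le R\},\qquad \chi_R(p)=\chi_R(p,\nabla f(p)).$$

The function $\chi_R(p,G)$ lies in $[0,\|G\|]$ and is $1$-Lipschitz in $G$.

**Proposition 2.4.** Let Assumption 2.2 hold.

- **(a)** If $\mathcal D_p$ is dense in $T_p\mathcal M$, then $\chi_R(p)=\|\nabla f(p)\|$.
- **(b)** The same equality holds if $\{f\le f(p)+LR^2/2\}$ is complete in the Riemannian distance.
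- **(c)** Every smooth $h\ge\max\{1,r^{-2}\}$ defines a structure-preserving metric $g'=hg$. If $R\le1$, then $\|\nabla_{g'}f(p)\|_{g'}\le\chi_R(p)$.
- **(d)** If $\mathcal M$ is an open convex subset of Euclidean space, then $\langle\nabla f(p),p-q\rangle\le\max\{R,\|p-q\|\}\,\chi_R(p)$ for all $q\in\mathcal M$.

The proof is in Appendix C.3.

### 2.2 Gradient Estimation along a Single Geodesic

At a point $q$, choose an orthonormal basis $E_1,\dots,E_d$ and set $\mu_q=\min\{\mu,r(q)/2\}$. With $d$ queries, form
$$\widehat\nabla(q)=\sum_{j=1}^d\frac{F(\exp_q(\mu_qE_j);\xi_j)-F(\exp_q(-\mu_qE_j);\xi_j)}{2\mu_q}\,E_j.\tag{3}$$

We estimate the change of the gradient over a short step by interpolating along a geodesic that is $N$ times longer. Let $\ell_1,\dots,\ell_k$ be the Lagrange polynomials for the nodes $s_i=i/k$, and define
$$\omega_i=\ell_i(1/N)-\ell_i(0),\qquad \Lambda=1+\max_{s\in[0,1]}\sum_i|\ell_i'(s)|.$$
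The constant $\Lambda$ depends only on $k$, and $\sum_i|\omega_i|\le(\Lambda-1)/N$. These small weights suppress the noise without reusing samples. All nodes lie on one geodesic, so curvature never enters.

**Algorithm 1.** The inputs are $a,R,\mu>0$ and positive integers $K,N$. For $t=0,\dots,KN-1$:

1. If $N$ divides $t$, let $G_t$ be the average of $N$ independent copies of $\widehat\nabla(p_t)$.
2. Choose $v_t\in\mathcal D_{p_t}$ with $\|v_t\|\le R$ such that
$$\beta_t:=a-\langle G_t,v_t\rangle/R\ \ge\ \chi_R(p_t,G_t).$$
3. Set $p_{t+1}=\exp_{p_t}(v_t/N)$.
4. If $N$ does not divide $t+1$, set
$$G_{t+1}=\Pi_{1/N}\Big[G_t+\sum_{i=1}^k\omega_i\,\Pi_{s_i}^{-1}\widehat\nabla\big(\exp_{p_t}(s_iv_t)\big)\Big],$$
where $\Pi_s$ is parallel transport from time $0$ to time $s$ along $s\mapsto\exp_{p_t}(sv_t)$.

Return $\hat p=p_{\hat t}$, where $\hat t$ is uniform among the $\lceil KN/2\rceil$ indices with the smallest $\beta_t$.

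Step 2 uses no queries. One may take $v_t=-RG_t/\|G_t\|$ whenever this vector lies in $\mathcal D_{p_t}$.

### 2.3 Convergence without Geodesic Completeness

**Theorem 2.5.** Let Assumptions 2.1 and 2.2 hold on any connected Riemannian manifold. Let $0<\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}$ and
$$0<R\le R_\epsilon:=\min\Big\{\Big(\frac{\epsilon}{48\Lambda M}\Big)^{1/k},\ \sqrt{\frac\Delta L}\Big\}.$$
With the parameters in Appendix C.4, Algorithm 1 achieves $\mathbb E\,\chi_R(\hat p)^2\le\epsilon^2$ using at most
$$C\,d\Big(\frac{\Delta\sigma^2}{R\epsilon^3}+\frac{L\Delta}{\epsilon^2}\Big)$$
queries, where $C$ depends only on $k$. In particular, for $R=R_\epsilon$ and small $\epsilon$, the number of queries is
$$O\big(d\,\Delta\sigma^2M^{1/k}\epsilon^{-3-1/k}\big).\tag{4}$$

The proof, in Appendix C.4, shows that $G_t$ keeps accuracy $O(\epsilon)$ along a path of length $R$. The next corollary translates the result into gradient norms.

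**Corollary 2.6.** Under Assumptions 2.1 and 2.2, for all small $\epsilon$, each of the following guarantees is achieved with $O(d\epsilon^{-3-1/k})$ queries.

- **(a)** If $g$ is complete, or more generally if every $\mathcal D_p$ is dense, then $\mathbb E\|\nabla f(\hat p)\|^2\le\epsilon^2$.
- **(b)** If $\{f\le f(p_0)+s\}$ is complete (for example, compact) for some $s\in(0,\Delta]$, then $\|\nabla f(\hat p)\|\le\epsilon$ with probability at least $3/4$.
- **(c)** On every manifold, $\mathbb E\|\nabla_{g'}f(\hat p)\|_{g'}^2\le\epsilon^2$ for each metric $g'$ of Proposition 2.4(c).

The constants and the threshold for $\epsilon$ depend only on $k,\Delta,L,M,\sigma$, and on $s$ in part (b).

Part (a) with $k=3$ improves Theorem 2.9 of Ma and Huang under that theorem's own hypotheses.

*Remark.* Their Corollary 2.10(b) assumes instead that the set of $\epsilon$-stationary points is compact. That condition is not sufficient. Take $\mathcal M=(0,\infty)$, $g=dx^2$ and $g'=(1+x^{-2})g$. Let $f$ be smooth, equal to $x$ outside $[3,4]$, and have a critical point in $[3,4]$. Their assumptions hold under $g'$, and the $\epsilon$-stationary set under $g$ is compact and nonempty for $\epsilon<1$. Yet noiseless descent from $x=1$, using (2) with $\mu\le1$, moves left forever. Every iterate has $f'=1$.

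### 2.4 Optimality of the Rate

**Theorem 2.7.** For each $k\ge2$ and $\gamma>0$ there is $c>0$ with the following property. Fix $\Delta,L,M,\sigma>0$, let $\epsilon$ be sufficiently small, and let $d\ge\epsilon^{-\gamma}$. For every randomized algorithm that makes at most
$$c\,d\,\Delta\sigma^2M^{1/k}\epsilon^{-3-1/k}$$
queries, there is an instance on $\mathbb R^d$ satisfying Assumptions 2.1 and 2.2 on which $\|\nabla f(\hat p)\|\ge2\epsilon$ with probability at least $3/4$.

The two points of a query may be arbitrarily far apart. In the hard instance, each sample differs from $f$ by an affine function.

Ma and Huang use Hilbert–Schmidt norms and require each sample to be bounded below. These restrictions do not change the exponent.

**Corollary 2.8.** Consider the instances on $\mathbb R^d$ with smooth samples that satisfy
$$f(0)-f^*\le1,\qquad f^*-\mathbb E\inf F(\cdot;\xi)\le1,\qquad \|\nabla^jF(\cdot;\xi)\|_{\rm HS}\le1\quad(j=2,3,4).$$
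Suppose that, for all $d$ and $\epsilon\in(0,1)$, an algorithm finds an $\epsilon$-stationary point of each such instance with probability at least $1/2$ using $O(d^{c}\epsilon^{-\alpha})$ queries. Then $\alpha\ge10/3$, whatever the constant $c$.

Both results are proved in Appendix C.6.

## 3 Conclusion

Under the smoothness assumptions of Ma and Huang, the optimal accuracy exponent for two-point queries is $10/3$. It is attained with linear dependence on the dimension and no dependence on curvature. On an incomplete manifold, the same rate holds in the original metric for descent along the geodesics that exist.

# Appendix

## A Related Literature

**Extrapolation.** Evaluating gradients ahead of the iterate goes back to Arnold et al. (2019). In Euclidean space it gives the first-order rates $\epsilon^{-7/2}$ (Cutkosky and Mehta, 2020) and $\widetilde O(\epsilon^{-3-1/k})$ (He, 2024). Our use of several interpolation nodes follows He's idea. We apply it to gradient increments along a geodesic chosen to stay in the manifold.

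**Recursive Estimators.** Accumulating increments between restarts is the mechanism of SPIDER (Fang et al., 2018), of its Riemannian version (Zhou et al., 2018), and of the Hessian-vector estimator of Arjevani et al. (2020). Zeroth-order SPIDER reaches $O(d\epsilon^{-3})$ by evaluating each sample at more than two points. Theorem 2.7 rules out that rate for the two-point oracle.

**Lower Bounds.** Sequential hard instances originate in Carmon et al. (2020) and Arjevani et al. (2023). Zhang et al. (2026) prove joint bounds in dimension and accuracy on balls. Xia and Yuan (2026) prove $\Omega(d\epsilon^{-4})$ on $\mathbb R^d$, for $d$ at least of order $\epsilon^{-2}\log(1/\epsilon)$. They separate coordinates that record progress from a workspace in which a new direction must be estimated, connect the two by gates, and also use recursion of fixed depth. Our construction shares this architecture. Zhou et al. (2026) use a different recursion to reduce the dimension for exact first-order oracles.

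Our construction controls every derivative up to order $k+1$, uses only affine noise, and fits in dimension $\epsilon^{-\gamma}$. Corollary 2.8 relies on all three properties.

**Conformal Metrics.** The metric in Proposition 2.4(c) is a variant of the quasihyperbolic metric of Gehring and Palka (1976).

## B Preliminaries

We use the following standard facts; see Lee (2018).

**Geodesics.** The set $\mathcal D_p$ is open and star-shaped about $0$. A geodesic on a bounded interval $[0,\ell)$ that converges to a point of $\mathcal M$ extends beyond $\ell$, since its velocity stays in a compact subset of $T\mathcal M$. Hence $\mathcal D_p$ contains the open ball of radius $r(p)$. A locally compact metric space is open in its completion, so $r(p)>0$.

**Derivatives.** If $E$ is a parallel field along a geodesic $c$, then
$$\frac{d^j}{ds^j}\langle\nabla f(c(s)),E(s)\rangle=\nabla^{j+1}f(c(s))[\dot c,\dots,\dot c,E].\tag{5}$$
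No symmetry of $\nabla^{j+1}f$ is needed. Under Assumption 2.2, Taylor's theorem gives
$$\big|F(\exp_pv;\xi)-F(p;\xi)-\langle\nabla F(p;\xi),v\rangle\big|\le\tfrac L2\|v\|^2\qquad(v\in\mathcal D_p).\tag{6}$$
Taking expectations gives the same inequality for $f$.

## C Proofs of the Main Results

### C.1 Assumptions

Theorem 2.9 of Ma and Huang concerns a complete metric. It assumes that each sample is bounded below and has Hessian bounded by $L$. Its constants depend on $B=2L(f^*-\mathbb E\inf F(\cdot;\xi))$.

Taking $v=-\nabla F/L$ in (6) gives $\|\nabla F\|^2\le2L(F-\inf F)$. Therefore
$$\mathbb E\|\nabla F\|^2\le2L(f-f^*)+B,$$
and Assumption 2.2 holds with $\sigma^2=\max\{B,2L\Delta\}$. They also assume $\|\nabla^4f\|_{\rm HS}\le M_4$ around each base point. This gives Assumption 2.1 with $k=3$ and $M=M_4$.

### C.2 Supporting Lemmas

Assumptions 2.1 and 2.2 hold throughout this subsection.

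**Lemma C.1.** For each $q$ we can write $\widehat\nabla(q)=\nabla f(q)+\zeta+\rho$, where
$$\mathbb E\zeta=0,\qquad \mathbb E\|\zeta\|^2=\mathbb E\|\nabla F(q;\xi)-\nabla f(q)\|^2,\qquad \|\rho\|\le L\mu\sqrt d/2.$$

*Proof.* By (6), the $j$th quotient in (3) is within $L\mu/2$ of $\langle\nabla F(q;\xi_j),E_j\rangle$. Take $\zeta=\sum_j\langle\nabla F(q;\xi_j)-\nabla f(q),E_j\rangle E_j$. ∎

**Lemma C.2.** Let $v\in\mathcal D_p$ with $\|v\|\le R$, and put $V(s)=\Pi_s^{-1}\nabla f(\exp_p(sv))$ for $s\in[0,1]$. Then
$$\Big\|\sum_i\omega_iV(s_i)-V(1/N)+V(0)\Big\|\le\frac{\Lambda MR^k}{N}.$$

*Proof.* The expression inside the norm is linear in $V$ and vanishes on polynomials of degree less than $k$. By (5), $\|V^{(k)}\|\le MR^k$. Thus $V(s)$ differs from its Taylor polynomial of degree $k-1$ at $0$ by at most $MR^ks^k$. The expression therefore has norm at most $MR^k(\sum_i|\omega_i|+N^{-k})\le\Lambda MR^k/N$. ∎

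**Lemma C.3.** Run Algorithm 1 with $\mu=a/(4\Lambda L\sqrt d)$, and suppose that
$$4\Lambda MR^k\le a,\qquad LR^2\le\Delta,\qquad KRa\le\Delta,\qquad N\ge\max\Big\{\frac{64\Lambda^2\sigma^2}{a^2},\frac{LR}{a}\Big\}.\tag{7}$$
Then it makes at most $(k+1)dKN$ queries, and
$$\big(\mathbb E\chi_R(\hat p)^2\big)^{1/2}\le\frac{2\Delta}{KR}+8a,\qquad \mathbb E\big(f(\hat p)-f(p_0)\big)_+\le3KRa.$$

*Proof.* Step 1 makes $dKN$ queries in total, and step 4 makes at most $kdKN$. Write $T=KN$ and $e_t=G_t-\nabla f(p_t)$.

*Descent.* We have $\beta_t\ge0$ and $\langle G_t,v_t\rangle=R(a-\beta_t)$. By (6), for $s\in[0,1]$,
$$f(\exp_{p_t}(sv_t))\le f(p_t)+sR\,(a+\|e_t\|-\beta_t)+\tfrac12s^2LR^2.\tag{8}$$
Taking $s=1/N$ and using $LR/N\le a$ gives
$$f(p_{t+1})\le f(p_t)+\frac RN\,(2a+\|e_t\|-\beta_t).\tag{9}$$

*Estimation error.* We prove by induction that $\mathbb E\|e_t\|^2\le a^2$ for all $t<T$. Assume this at all times before $t$.

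By (9), $\mathbb Ef(p_u)\le f(p_0)+3KRa\le f(p_0)+3\Delta$ for $u\le t$. By (8), each node $q=\exp_{p_u}(s_iv_u)$ with $u<t$ satisfies
$$\mathbb Ef(q)\le\mathbb Ef(p_u)+2Ra+\tfrac12LR^2\le f(p_0)+6\Delta.$$
Hence every estimate (3) used in $G_t$ is taken at a random point $q$ with $\mathbb Ef(q)-f^*\le7\Delta$. By Assumption 2.2, its noise term in Lemma C.1 satisfies $\mathbb E\|\zeta\|^2\le8\sigma^2$.

Unroll step 4 back to the most recent execution of step 1, and write $e_t=X_t+Y_t$. Here $X_t$ collects the transported noise terms $\zeta$. The vector $Y_t$ collects the terms $\rho$ and the errors of Lemma C.2.

Each new noise term has conditional mean zero given all earlier queries. The transports are isometries determined before that term is drawn. All cross terms therefore vanish, and
$$\mathbb E\|X_t\|^2\le\frac{8\sigma^2}{N}+8\sigma^2N\sum_i\omega_i^2\le\frac{16\Lambda^2\sigma^2}{N}\le\frac{a^2}{4}.$$
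Each $\rho$ has norm at most $a/(8\Lambda)$, so
$$\|Y_t\|\le(1+\Lambda)\frac a{8\Lambda}+\Lambda MR^k\le\frac a2.$$
Minkowski's inequality completes the induction.

*Output.* Let $\bar\beta$ and $\bar e$ be the averages of $\beta_t$ and $\|e_t\|$ over $t<T$. Then $\mathbb E\bar e^2\le a^2$. Summing (9) and using $f(p_T)\ge f^*$ gives
$$\bar\beta\le\frac{\Delta}{KR}+2a+\bar e.$$
At least $T/2$ of the nonnegative numbers $\beta_t$ are at least $\beta_{\hat t}$, so $\beta_{\hat t}\le2\bar\beta$. Given the run, each index is selected with probability at most $2/T$, so $\mathbb E\|e_{\hat t}\|^2\le2a^2$.

Since $\chi_R(\hat p)\le\beta_{\hat t}+\|e_{\hat t}\|$, its $L^2$ norm is at most $2\Delta/(KR)+(6+\sqrt2)a$. Finally, (9) gives $f(p_t)-f(p_0)\le KR(2a+\bar e)$ for every $t$, which proves the second bound. ∎

### C.3 Proof of Proposition 2.4

Part (a) follows from the definition.

For (b), we may assume $\nabla f(p)\ne0$. Suppose that the unit-speed geodesic in the direction $-\nabla f(p)$ has lifetime at most $R$. By (6), it stays in the given complete set. It therefore converges in $\mathcal M$ and can be extended, a contradiction. Hence $-R\nabla f(p)/\|\nabla f(p)\|\in\mathcal D_p$.

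For (c), completeness of $g'\ge g$ is clear when $r\equiv\infty$. Otherwise, $r$ is $1$-Lipschitz under $g$ and $\sqrt h\ge1/r$, so $\log r$ is $1$-Lipschitz under $g'$. A $g'$-Cauchy sequence is thus a $g$-Cauchy sequence along which $r$ stays away from zero. It converges in $\mathcal M$, and $g'$ is geodesically complete by the Hopf–Rinow theorem. For $R\le1$,
$$\|\nabla_{g'}f\|_{g'}=h^{-1/2}\|\nabla f\|\le\min\{1,r/R\}\,\|\nabla f\|\le\chi_R.$$

For (d), use the vector $v=R(q-p)/\max\{R,\|q-p\|\}$ in Definition 2.3. ∎

### C.4 Proof of Theorem 2.5

Take $a=\epsilon/12$ and $K=\lfloor\Delta/(Ra)\rfloor$. Let $\mu$ be as in Lemma C.3, and let $N$ be the least integer allowed by (7).

Since $R\le\sqrt{\Delta/L}$ and $a\le\sqrt{L\Delta}$, we have $Ra\le\Delta$. Thus $K\ge1$ and $K\ge\Delta/(2Ra)$. All conditions in (7) hold, and Lemma C.3 gives
$$\big(\mathbb E\chi_R(\hat p)^2\big)^{1/2}\le4a+8a=\epsilon.$$
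The query bound follows from $K\le12\Delta/(R\epsilon)$ and $N=O(\sigma^2/\epsilon^2+LR/\epsilon)$. ∎

### C.5 Proof of Corollary 2.6

Parts (a) and (c) follow from Theorem 2.5 and Proposition 2.4, because $R_\epsilon\le1$ for small $\epsilon$.

For (b), apply Lemma C.3 with
$$a=\frac{\epsilon s}{1000\Delta},\qquad R=\Big(\frac{a}{4\Lambda M}\Big)^{1/k},\qquad K=\Big\lceil\frac{16\Delta}{R\epsilon}\Big\rceil,$$
and the least admissible $N$. For small $\epsilon$ we have $LR^2\le s$ and $KRa\le s/30$. Thus (7) holds, and the number of queries is $O(d\epsilon^{-3-1/k})$.

The lemma gives $\mathbb E\chi_R(\hat p)^2\le\epsilon^2/49$ and $\mathbb E(f(\hat p)-f(p_0))_+\le s/10$. By Markov's inequality, both $\chi_R(\hat p)\le\epsilon$ and $f(\hat p)\le f(p_0)+s/2$ hold with probability at least $1-1/49-1/5>3/4$. On this event, $\{f\le f(\hat p)+LR^2/2\}$ is a closed subset of a complete set, and Proposition 2.4(b) applies. ∎

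### C.6 Proofs of Theorem 2.7 and Corollary 2.8

The hard function contains two kinds of independent hidden vectors.

- A *target* has law $\mathcal N(0,\frac{400}{m}I_m)$. It can be located by noisy linear measurements.
- A *key* is uniform in the ball of radius $40$ in $\mathbb R^{m'}$. It is revealed once a subproblem has been solved, and it unlocks the next subproblem.

A realization is *good* if every hidden vector has norm at most $40$.

#### Building blocks

Fix a smooth $\theta:\mathbb R\to[0,1]$ with $\theta=1$ on $(-\infty,0]$, $\theta=0$ on $[1,\infty)$, $\theta(1/2)=1/2$, and $-2\le\theta'<0$ on $(0,1)$. In any dimension, define
$$P(x)=\theta\Big(\frac{\|x\|-1}{3}\Big),\qquad \phi(x)=\theta\Big(\frac{\|x\|}{300}-1\Big)x.$$
Their derivatives of each order are bounded independently of the dimension. We also use the following properties.

- $P\ge1/2$ for $\|x\|\le2$, and $P=0$ for $\|x\|\ge4$.
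- $\|\nabla P\|\ge c_*$ for $2\le\|x\|\le3$, where $c_*>0$ is an absolute constant.
- $\phi(x)=x$ for $\|x\|\le300$, and $\phi=0$ for $\|x\|\ge600$.
- $\|\phi\|\le600$ and $\|D\phi\|\le5$ everywhere.

**Lemma C.4.** Let $\|w\|\le40$, $\lambda>0$ and $A\ge0$. Wherever $\|x-w\|\ge1$, the gradient of
$$\lambda\big(\tfrac12\|x\|^2-\langle w,\phi(x)\rangle\big)-AP(x-w)$$
has norm at least $\lambda$.

*Proof.* For $\|x\|<300$, the gradient is $x-w$ multiplied by a scalar that is at least $\lambda$. For $\|x\|\ge300$, the last term vanishes locally, and the norm is at least $\lambda(300-5\cdot40)$. ∎

Given keys $w_1,\dots,w_n$ and $x=(x_1,\dots,x_n)\in(\mathbb R^{m'})^n$, define
$$t_j=1-\theta(\|x_j-w_j\|-2),\qquad \tau_j=\sum_{l\le j}t_l,\qquad \alpha_j=\theta(\tau_{j-1})-\theta(\tau_j),$$
with $\tau_0=0$. If every $t_l$ is $0$ or $1$, then $\alpha_j=1$ for the first $j$ with $t_j=1$, and all other $\alpha_l$ vanish.

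**Lemma C.5.** For every unit vector $y=(y_1,\dots,y_n)$ and $0\le i\le k+1$, we have $\sum_j|\partial_y^i\alpha_j|\le C$, where $C$ depends only on $k$.

*Proof.* We first check that
$$|\partial_y^it_j|\le C(t_j+\|y_j\|^2).\tag{10}$$
This is immediate for $i=0$ and for $i\ge2$. For $i=1$, use $\|\nabla t_j\|^2\le Ct_j$, which holds because $t_j$ is nonnegative and has a bounded Hessian.

Fix $x$, and let $j^*$ be the largest index with $\tau_{j^*-1}\le1$. For $j>j^*$, the function $\alpha_j$ vanishes near $x$. Also $\tau_{j^*}\le2$. For $j\le j^*$, write
$$\alpha_j=-t_j\int_0^1\theta'(\tau_{j-1}+st_j)\,ds.$$
By (10), the derivatives of $\tau_{j-1}+st_j$ along $y$ are at most $3C$ at $x$. The chain rule and the Leibniz rule then give $|\partial_y^i\alpha_j|\le C'(t_j+\|y_j\|^2)$. Sum over $j\le j^*$. ∎

#### The recursive construction

Each hidden vector $w$ comes with a deterministic linear map $z\mapsto z[w]$, which is a scaled coordinate projection. We say that $z$ *touches* $w$ if $\|z[w]-w\|\le4$.

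**Lemma C.6.** For each $J\ge0$ there are constants $0<c_J\le1\le C_J$, depending only on $J$ and $k$, such that the following holds. Let $b,m,m'$ be positive integers, and put $\delta_J=b^{-Jk/(k+1)}$. On $\mathbb R^{m+4Jbm'}$ there are a deterministic diagonal quadratic form $Q\ge0$ and a smooth random function $W$. The function $W$ is determined by an ordered list of at most $(8b)^J$ hidden vectors, among which $b^J$ targets are designated *hard*. For good realizations:

- **(P1)** $\|D^iW\|\le C_J$ for $0\le i\le k+1$, and $\|D^2Q\|\le C_J$. If $J\ge1$, then also $\|D^2(Q-W)\|\le C_Jb^{-(k-1)/(k+1)}$.
- **(P2)** If $W(z)<2$, then $\|\nabla(Q-W)(z)\|\ge c_J\delta_J$.
- **(P3)** For each hard target $u$ there are functions $A_u$ and $\psi_u$, determined by the hidden vectors before $u$, such that
$$W(z)=A_u(z)+\langle u,\psi_u(z)\rangle\le1$$
whenever $z$ touches neither $u$ nor any later hidden vector. Moreover, $\|\psi_u\|\le C_J\delta_J$ and $\|D\psi_u\|\le C_J\delta_J$.
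- **(P4)** $\partial_iW=0$ and $\partial_i\psi_u=0$ wherever $|z_i|>600$.

The functions $A_u,\psi_u$ are defined, and the stated bounds on $\psi_u$ and its derivatives hold, for every realization.

*Proof.* For $J=0$, use a single hard target $u$ with $z[u]=z$. Set $\lambda_0=1/24000$ and
$$Q=\tfrac{\lambda_0}2\|z\|^2,\qquad W=\lambda_0\langle u,\phi(z)\rangle+6P(z-u).$$
The first term of $W$ has absolute value at most $1$. Thus $W<2$ implies $\|z-u\|>2$, and Lemma C.4 gives (P2). The other properties hold with $A_u=0$ and $\psi_u=\lambda_0\phi$.

For the step from $J$ to $J+1$, take independent copies $W_1,\dots,W_{4b}$ of $W$, all on the same variable $z$. Take independent keys $w_1,\dots,w_{4b}$, and attach $w_j$ to a new variable $x_j\in\mathbb R^{m'}$. List the hidden vectors of $W_1$, then $w_1$, then those of $W_2$, then $w_2$, and so on. The hard targets are those of $W_1,\dots,W_b$. Both counts are then as stated.

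With $\lambda=c_J\delta_J/(10^5C_J)$, define
$$H_j=W_j(z)+\lambda\,\theta\big(2-W_j(z)\big)\langle w_j,\phi(x_j)\rangle,\qquad H=\sum_{j=1}^{4b}\alpha_j(x)H_j.$$
By (P1), each $H_j$ has bounded derivatives of orders $0,\dots,k+1$. By Lemma C.5, the Leibniz rule and polarization, these derivatives of $H$ are bounded by a constant $C'$ that depends only on $J$ and $k$.

Choose a constant $A\ge\max\{1,C',(C'+44)/c_*\}$, and put
$$\widetilde Q=Q(z)+\frac\lambda2\sum_j\|x_j\|^2,\qquad \widetilde W=A\sum_jP(x_j-w_j)+H.$$
The pair at level $J+1$ is
$$(Q^+,W^+)(\cdot)=\frac1{Ab}\,(\widetilde Q,\widetilde W)\big(b^{1/(k+1)}\,\cdot\,\big).\tag{11}$$
The maps that define touching are composed with the same dilation. Formula (11) multiplies derivatives of order $i$ by $b^{i/(k+1)-1}/A$. In particular, it multiplies gradients by $\delta_{J+1}/(A\delta_J)$.

*Proof of (P1).* The terms $P(x_j-w_j)$ involve disjoint variables. Hence $|\widetilde W|\le Cb$, $\|D\widetilde W\|\le C\sqrt b$, and $\|D^i\widetilde W\|\le C$ for $2\le i\le k+1$. Also $\|D^2\widetilde Q\|\le C$. Now apply (11), using $k/(k+1)\ge1/2$ for the gradient.

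*Proof of (P2).* It suffices to show that $\widetilde W<2Ab$ implies $\|\nabla(\widetilde Q-\widetilde W)\|\ge\lambda$.

Suppose first that $2\le\|x_j-w_j\|\le3$ for some $j$. Then the gradient in $x_j$ has norm at least $Ac_*-C'-43\ge1$.

Otherwise, every $t_l$ is locally constant and equal to $0$ or $1$. They cannot all be $0$, since then $H=0$ and $\widetilde W\ge2Ab$. Let $j$ be the first index with $t_j=1$. Near the point we have $H=H_j$, and there are two cases.

- If $W_j(z)<2$, then by induction the gradient in $z$ has norm at least $c_J\delta_J-2C_J\cdot24000\,\lambda\ge\lambda$.
- If $W_j(z)\ge2$, then $\theta(2-W_j(z))=1$. By Lemma C.4, the gradient in $x_j$ has norm at least $\lambda$.

*Proof of (P3).* Let $u$ be a hard target of $W_j$, where $j\le b$. Suppose that $(x,z)$ touches neither $u$ nor a later vector. For $l\ge j$ we have $P(x_l-w_l)=0$ and $t_l=1$. Therefore $\alpha_j=\theta(\tau_{j-1})$, and $\alpha_l=0$ for $l>j$. By induction, $W_j=A_u+\langle u,\psi_u\rangle\le1$ at $z$, so $H_j=W_j$. Thus
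$$\widetilde W=\sum_{l<j}\big(AP(x_l-w_l)+\alpha_lH_l\big)+\theta(\tau_{j-1})\big(A_u(z)+\langle u,\psi_u(z)\rangle\big).$$
The right side is affine in $u$ and otherwise involves only earlier hidden vectors. Moreover, $\widetilde W\le A(j-1)+C'\le Ab$.

The coefficient of $u$ is $\theta(\tau_{j-1})\psi_u(z)$. The factor $\theta(\tau_{j-1})=1-\sum_{l<j}\alpha_l$ lies in $[0,1]$ and has a bounded gradient by Lemma C.5. The coefficient and its derivative are therefore at most $C\delta_J$ for every realization. Now apply (11).

*Proof of (P4).* If a coordinate of $x_j$ exceeds $600$ in absolute value, then $P(x_j-w_j)$, $t_j$ and $\phi(x_j)$ are locally constant. The coordinates of $z$ are covered by induction. The dilation factor in (11) is at least $1$, so it preserves the property. ∎

#### The cost of each hard target

**Lemma C.7.** In Lemma C.6, let $m\ge m'$ and write $d=m+4Jbm'$. Let $S$ be any deterministic function, let $\nu>0$, and put
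$$\kappa=C_J\delta_J,\qquad D_0=1+1200\sqrt d,\qquad n=\Big\lfloor\frac{m^2\nu^2}{1600\kappa^2}\Big\rfloor.$$
Consider the samples
$$F(z)=Q(z)+S(z)-W(z)+\langle\xi,z\rangle+\xi_0,\tag{12}$$
where $\xi\sim\mathcal N(0,\nu^2I_d)$ and $\xi_0\sim\mathcal N(0,\nu^2D_0^2)$ are independent. Let $\hat z$ be the output of an algorithm that makes fewer than $b^Jn$ queries. Then the realization is good and $W(\hat z)\le1$, except with probability at most
$$(8b)^J\big(e^{-m/2}+2b^Jn\,2^{-m'}\big).\tag{13}$$

*Proof.* We may condition on the algorithm's random seed. We may also assume that the two points of each query are distinct, since a repeated point can be replaced and the extra value ignored. Pad the run to exactly $b^Jn$ queries, with the output among the points of the last query.

Divide the queries into $b^J$ consecutive groups of size $n$, one for each hard target in order. Define a *modified run* with the same noise, in which $W$ is replaced by $A_u+\langle u,\psi_u\rangle$ during the group belonging to $u$.

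*Step 1: one query.* Write $\psi=\psi_u$. We claim that for all points $z,z'$ and all real $\eta_1,\eta_2$,
$$\|\eta_1\psi(z)+\eta_2\psi(z')\|\le\kappa\big(\|\eta_1z+\eta_2z'\|+D_0|\eta_1+\eta_2|\big).\tag{14}$$
By symmetry and homogeneity, assume $\eta_2=-1$ and $\eta_1=1-\eta$ with $\eta\in[0,2]$. If $\eta>1/2$, the left side is at most $2\kappa\le D_0\kappa\eta$.

Suppose $\eta\le1/2$. By (P4), $\|D\psi(y)y\|\le600\sqrt d\,\kappa$ for every $y$. Integrating along the segment from $\eta_1z$ to $z$ gives $\|\psi(z)-\psi(\eta_1z)\|\le1200\sqrt d\,\kappa\eta$. We also have
$$\|\eta_1\psi(z)-\psi(z)\|\le\kappa\eta,\qquad \|\psi(\eta_1z)-\psi(z')\|\le\kappa\|\eta_1z-z'\|.$$
Adding the three bounds proves (14).

Let $\Psi\in\mathbb R^{2\times m}$ have rows $\psi(z)$ and $\psi(z')$. Let $\Sigma$ be the covariance of the two noise values. Its quadratic form is
$$\nu^2\big(\|\eta_1z+\eta_2z'\|^2+D_0^2(\eta_1+\eta_2)^2\big),$$
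which is positive definite because $z\ne z'$. By (14), $\Psi\Psi^\top\preceq2\kappa^2\nu^{-2}\Sigma$. Hence
$$\operatorname{tr}(\Psi^\top\Sigma^{-1}\Psi)\le4\kappa^2/\nu^2.\tag{15}$$

*Step 2: one group of the modified run.* Condition on the hidden vectors before $u$ and on all earlier groups. The target $u$ and all later vectors still have their prior laws. Within the group, each reply is a known vector plus $\Psi u$ plus Gaussian noise. The matrices $\Psi$ and $\Sigma$ are determined by the preceding replies.

By Bayes' rule, the conditional law of $u$ before each query is Gaussian, with precision matrix
$$\frac m{400}I_m+\sum\Psi^\top\Sigma^{-1}\Psi.$$
The sum runs over the preceding queries of the group. By (15) and the choice of $n$, the trace is at most $m^2/200$. The arithmetic–geometric mean inequality bounds the determinant by $(m/200)^m$. The conditional density is therefore at most $(m/(400\pi))^{m/2}$.

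A ball of radius $4$ in $\mathbb R^m$ has volume at most $(32\pi e/m)^{m/2}$. Each queried point thus touches $u$ with probability at most
$$(32e/400)^{m/2}\le2^{-m}.$$
Later hidden vectors are independent of the queries in this group. By the same volume bound, a later target is touched with probability at most $2^{-m}$. A later key is touched with probability at most $10^{-m'}$.

*Step 3: comparison of the runs.* By Gaussian concentration, a target has norm greater than $40$ with probability at most $e^{-m/2}$. A union bound shows that, outside an event of probability at most (13), the realization is good and no query of the modified run touches its group's target or a later vector.

In that case, (P3) and induction on the queries show that the true and modified runs coincide. Applying (P3) to the last query gives $W(\hat z)\le1$. ∎

#### Proof of Theorem 2.7

Translate so that $p_0=0$. Set
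$$J=\lceil4/\gamma\rceil,\qquad \ell=(\Delta/M)^{1/(k+1)},\qquad \Gamma=\frac{\Delta}{2C_J\ell}.$$
Let $b$ be the largest integer with $\Gamma c_J\delta_J\ge2\epsilon$. For small $\epsilon$,
$$\Gamma\delta_J\asymp\epsilon,\qquad b^J\asymp\Delta M^{1/k}\epsilon^{-1-1/k},\qquad b\le\epsilon^{-\gamma/2}\le\sqrt d,$$
with implied constants depending only on $k$ and $J$. Put
$$m'=\lfloor d/(8Jb)\rfloor,\qquad m=d-4Jbm'\ge d/2.\tag{16}$$

Use (12) with $S=0$ and $\nu=\sigma/(\Gamma\sqrt d)$, and give the algorithm the samples $z\mapsto\frac{\Delta}{2C_J}F(z/\ell)$. This rescaling multiplies gradients by $\Gamma$, so the gradient noise has variance $\sigma^2$.

For a good realization, (P1) and $Q\ge Q(0)=0$ bound the initial gap by $\Delta$. Since $k\ge2$, we have $D^{k+1}Q=0$, so the derivative of order $k+1$ has norm at most $M$. Each sample has Hessian norm at most $\Delta\ell^{-2}b^{-(k-1)/(k+1)}$, which is below $L$ for small $\epsilon$. Both assumptions therefore hold.

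In Lemma C.7 we have $n\asymp d\sigma^2/\epsilon^2$, and hence
$$b^Jn\asymp d\,\Delta\sigma^2M^{1/k}\epsilon^{-3-1/k}.$$
Since $\epsilon^{-1}\le d^{1/\gamma}$, the numbers $b$ and $n$ are polynomially bounded in $d$. Also $m'\ge\sqrt d/(8J)-1$. Thus (13) is at most $1/4$ for small $\epsilon$, uniformly over $d\ge\epsilon^{-\gamma}$.

By Lemma C.7 and (P2), with probability at least $3/4$ the realization is good and the output has gradient norm at least $2\epsilon$. Averaging over the hidden vectors yields one good realization for which this holds with probability at least $3/4$. ∎

#### Proof of Corollary 2.8

Take $k=3$, fix $J\ge1$, and let $b\to\infty$. Set $d=b^2$ and $\nu=1$, and define $m,m'$ by (16). Then (13) tends to zero.

Let $S(z)=\sum_i\varrho(z_i)$, where $\varrho(0)=\varrho'(0)=0$ and $\varrho''(s)=\theta(601-|s|)$. If $|z_i|\le600$, then $\partial_iS=0$. If $|z_i|>600$, then $\partial_iW=0$ by (P4), and $\partial_iS\cdot\partial_iQ\ge0$. Therefore
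$$\|\nabla(Q+S-W)\|\ge\|\nabla(Q-W)\|.$$

Since $\varrho(s)\ge\frac12(|s|-601)_+^2$, we have
$$\inf_z\big(S(z)+\langle\xi,z\rangle\big)\ge-\sum_{i=1}^d\big(601|\xi_i|+\tfrac12\xi_i^2\big).$$
For good realizations, the samples (12) thus satisfy $f^*-\mathbb E\inf F\le2C_J+602d$ and $f(0)-f^*\le2C_J$. Their derivatives of orders two to four have operator norms bounded in terms of $J$. Their Hilbert–Schmidt norms are at most $d^2$ times larger.

Multiplying the samples by $c'd^{-2}$, for a small constant $c'=c'(J)$, puts the instance in the stated class. Take
$$\epsilon=\tfrac12c'c_Jd^{-2}\delta_J\asymp b^{-4-3J/4}.$$
By Lemma C.7 and (P2), success with probability $1/2$ on every such instance requires at least $b^Jn\gtrsim b^{5J/2}$ queries. Letting $b\to\infty$ gives
$$\frac{5J}{2}\le2c+\alpha\Big(4+\frac{3J}{4}\Big).$$
Letting $J\to\infty$ gives $\alpha\ge10/3$. ∎

## D Limitations and Future Work

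Our results count queries, and we report no experiments. Algorithm 1 uses the problem constants, exact geodesics and parallel transport, whereas Ma and Huang also allow retractions. Near the boundary, step 2 requires approximate linear minimization over $\mathcal D_p$, which may be expensive on a general manifold.

The lower bound shows that (4) is optimal in the worst case over manifolds, in dimension at least $\epsilon^{-\gamma}$. We have not determined the complexity in a fixed dimension, or the best dependence on $R$ when $R$ is much smaller than $R_\epsilon$.
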